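# Local rung densities: the limits of resource allocation for free energy estimation in linear families

Claude

*Autonomous unpublished manuscript*

## Abstract

Times Square sampling (TSS) divides its effort among a family of distributions using a coordinate-invariant rule that is *local*: the weight of each distribution is computed from averages under that distribution alone. Here we determine how close such rules can come to the best allocation. We consider Hamiltonians that are linear in $d$ parameters ranging over a finely discretized cube, assume independent samples, and judge an allocation by the largest asymptotic variance of a free energy difference. Suppose first that samples are drawn independently from the mixture, the regime in which TSS outperforms the maximum-likelihood estimator MBAR. For $d\ge2$, every Hölder-continuous, coordinate-invariant local rule then has variance at least of order $N^{\lceil d/2\rceil}$ on some family whose optimal variance is $O(N)$. We also give a local rule, based on the mean volume of a random simplex, that achieves this exponent on all linear families. Such rules can thus be optimal up to a constant factor if and only if $d\le2$. For MBAR this is possible if and only if $d=1$, and for $d\ge 2$ the best exponent is $\lceil d/2\rceil+1/2$, up to a logarithmic factor. The Fisher-information rule, which is the default in TSS, can have arbitrarily large variance in every dimension while the optimal variance stays bounded.

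## Introduction

A free energy calculation samples a family of intermediate distributions, called rungs, and its precision depends on the share of the effort that each rung receives. The Times Square sampling (TSS) algorithm of Predescu et al.<sup>1</sup> learns these shares during the simulation. For any given allocation, and with independent samples from the mixture of the rungs, its asymptotic variance is no larger than that of the maximum-likelihood estimator MBAR.<sup>2,3</sup>

Predescu et al. leave open which allocation should be learned, but they single out two properties. The rung density should transform as a density when the parameters are changed, so that it does not depend on the coordinates. It should also be local: the weight of a rung should be a function of averages at that rung. Their windowing system relies on the second property. Their default is the volume element of the Fisher metric, which has both. Densities of this type are supported by variance calculations for thermodynamic integration and for closely spaced rungs along a path,<sup>4,5</sup> and Lindahl et al.<sup>6</sup> proposed Riemannian volume elements for several parameters. These calculations do not compare the rule with the best allocation for estimators, such as TSS and MBAR, that pool information from all rungs.

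Here we make that comparison for the whole class of coordinate-invariant local rules, subject to a Hölder continuity condition, for linear families and independent samples. The answer depends on the number of parameters $d$. At low temperature, every such rule gives equal weight to the points of the phase diagram at which $d+1$ phases coexist. A planar diagram with $N$ phases has $O(N)$ such points. With three parameters there can be on the order of $N^2$, so a phase that touches only a few of them is undersampled. We turn this observation into a lower bound, and then construct a local rule that matches it, up to a logarithm in the case of MBAR. The new rule replaces a second moment in the Fisher rule by a first moment and adds terms on the boundary of the parameter space. For a single linear path, it is within a universal constant factor of the best allocation for both TSS and MBAR.

The closest negative results that we know of concern the Fisher volume element as a prior. Grünwald and Harremoës<sup>7</sup> gave a one-parameter exponential family with bounded redundancy and infinite Fisher length, and our counterexample to the Fisher rule uses the same heavy-tail mechanism. Abbott and Machta<sup>8</sup> showed that this prior can be far from the information-maximizing one in models with many parameters. Both works concern one particular rule, and neither concerns free energy estimation. Micaletto<sup>9</sup> proved finite-sample upper and lower bounds for normalizing constants, with the allocation given. We know of no earlier lower bound that applies to all local rules.

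Several of our tools are borrowed. The mean simplex volume is a measure of scatter studied by Oja,<sup>10</sup> and in one dimension it is twice the local communication barrier of parallel tempering.<sup>11</sup> We analyze it through the Poisson (or Gumbel) coupling of distributions,<sup>12,13</sup> with a counting argument in the spirit of Clarkson and Shor.<sup>14</sup> The exponent comes from cyclic polytopes<sup>15</sup> and the upper bound theorem.<sup>16</sup> Section 1 states the results, and Section 2 discusses their use and scope. The two theorems are proved in the Supplementary Materials (SM).

## 1. Mathematical background and theoretical results

Section 1.1 defines the variance of an allocation, Section 1.2 defines local rules, and Section 1.3 states the results. Section 1.4 works out an example on which the Fisher rule fails.

Let $\mathcal S$ be a compact subset of Euclidean space with positive volume, and let $\Lambda=[0,1]^d$. A *linear family* is given by continuous functions $H_0:\mathcal S\to\mathbb R$ and $\xi:\mathcal S\to\mathbb R^d$ through

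$$H_\lambda(x)=H_0(x)-\lambda\cdot\xi(x),\qquad \rho_\lambda(x)=e^{F_\lambda-H_\lambda(x)},\qquad \lambda\in\Lambda. \tag{1}$$

The free energy $F_\lambda$ normalizes $\rho_\lambda$ and is concave in $\lambda$. We write $\mathbb E_\lambda$ and $\operatorname{Var}_\lambda$ for the mean and variance under $\rho_\lambda$. Finite state spaces are included, by taking $\mathcal S$ to be a union of disjoint unit intervals on each of which $H_0$ and $\xi$ are constant.

Throughout, $r=\lceil d/2\rceil$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

### 1.1 *The variance of an allocation*

An *allocation* is a probability measure $\gamma$ on $\Lambda$, and its mixture density is $\rho_\gamma=\int\rho_\kappa\,\gamma(d\kappa)$. Define

$$V_\gamma(\lambda,\lambda')=\int_{\mathcal S}\frac{(\rho_\lambda-\rho_{\lambda'})^2}{\rho_\gamma}\,dx,\qquad 
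U_\gamma(\lambda,\lambda')=\sup_h\frac{(\mathbb E_\lambda h-\mathbb E_{\lambda'}h)^2}{\int\operatorname{Var}_\kappa(h)\,\gamma(d\kappa)}, \tag{2}$$

where the supremum is over nonconstant $h\in L^2(\mathcal S)$. When $\gamma$ is supported on finitely many rungs, among them $\lambda$ and $\lambda'$, these quantities describe the asymptotic variance of estimates of $F_\lambda-F_{\lambda'}$ (see Section S1 of the SM):

- $V_\gamma$ is the variance of single-window TSS when each sample is drawn independently from the current mixture.
- $U_\gamma$ is the variance of MBAR when independent samples are drawn from the rungs in the proportions $\gamma$.
- If single-window TSS makes $\nu$ simulated tempering moves per update, drawing an independent state from the current rung in each move, its variance lies between $U_\gamma/\nu$ and $2U_\gamma$.

We always have $V_\gamma\le U_\gamma$, as in Proposition 3 of ref. 1. Both quantities are continuous in $\gamma$ under weak convergence, so general allocations describe the limit of fine grids.

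A rung density has to serve all pairs of rungs at once. We therefore use the coordinate-invariant criteria

$$V(\gamma)=\sup_{\lambda,\lambda'}V_\gamma(\lambda,\lambda'),\qquad U(\gamma)=\sup_{\lambda,\lambda'}U_\gamma(\lambda,\lambda'),$$

and denote their infima over $\gamma$ by $V^\star\le U^\star$. We will often compare variances using the identity

$$\operatorname{Var}_\lambda(h)=\frac12\iint\big(h(x)-h(x')\big)^2\rho_\lambda(x)\rho_\lambda(x')\,dx\,dx'. \tag{3}$$

### 1.2 *Local rules*

A local rule computes the density at $\lambda$ from the distribution of $\xi=-\nabla_\lambda H$ under $\rho_\lambda$. We also allow it to put mass on the lower-dimensional faces of $\Lambda$.

**Definition.** A *local rule* is a list $\Phi=(\Phi_0,\dots,\Phi_d)$. Here $\Phi_0\ge0$ is a number, and for $j\ge1$, $\Phi_j(Y)\ge0$ is a function of the law of a bounded random vector $Y\in\mathbb R^j$. We require the following.

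- **(L1)** $\Phi_j(AY+b)=|\det A|\,\Phi_j(Y)$ for every invertible matrix $A$ and every vector $b$.
- **(L2)** For any fixed points $y_1,\dots,y_n$, the value of $\Phi_j$ at the law $\sum_ip_i\delta_{y_i}$ is Hölder continuous in the probability vector $p$. The exponent and constant may depend on the points.
- **(L3)** $\Phi_d(Y)>0$ unless $Y$ is confined to an affine hyperplane.

Condition (L1) is the transformation law of a density, together with invariance under the addition to $H$ of a function of $\lambda$ alone. Condition (L2) holds for every locally Hölder function of finitely many averages. A condition of this kind is needed to give locality a meaning, because the exact law of $\xi$ at one rung determines its law at all other rungs, through events that may be far too rare to observe.

For a face $G$ of $\Lambda$, let $\xi_G$ consist of the components of $\xi$ tangent to $G$. Let $\operatorname{vol}_G$ be Lebesgue measure on $G$, which is a unit mass if $G$ is a corner. With $X_\lambda\sim\rho_\lambda$, the rule defines

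$$\Gamma^\Phi(d\lambda)=\sum_G\Phi_{\dim G}\big(\xi_G(X_\lambda)\big)\operatorname{vol}_G(d\lambda),\qquad 
\gamma^{\Phi,\epsilon}=(1-\epsilon)\frac{\Gamma^\Phi}{|\Gamma^\Phi|}+\epsilon\operatorname{vol}_\Lambda . \tag{4}$$

The sum includes $G=\Lambda$, and $|\cdot|$ denotes total mass. In every case used below, the densities in (4) are continuous and the total mass is positive. The parameter $\epsilon\in[0,1]$ accounts for the regularization in equation (25) of ref. 1, which mixes the rung density with the uniform one.

The *Fisher rule*, equation (24) of ref. 1, has $\Phi_d(Y)=\sqrt{\det\operatorname{Cov}Y}$ and $\Phi_j=0$ for $j<d$. We introduce the *simplex rule*

$$\Phi^\circ_0=1,\qquad \Phi^\circ_j(Y)=\mathbb E\,\big|\det(Y_1-Y_0,\dots,Y_j-Y_0)\big|, \tag{5}$$

where $Y_0,\dots,Y_j$ are independent copies of $Y$. Both rules satisfy (L1)–(L3). The mean *square* of the determinant in (5) is $(j+1)!\det\operatorname{Cov}Y$, so in the interior of $\Lambda$ the two rules differ only in the moment that is taken. We write $\Gamma$ for the measure in (4) given by the simplex rule, and set $\gamma^\circ=\Gamma/|\Gamma|$. For $d=1$,

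$$\Gamma=\delta_0+\delta_1+\mathbb E\,|\xi(X_\lambda)-\xi(X'_\lambda)|\,d\lambda ,$$

where $X_\lambda$ and $X'_\lambda$ are independent.

### 1.3 *Theoretical results*

Our first result is that the variance of the Fisher rule can be arbitrarily large even when the optimal variance is bounded.

**Proposition 1.** For every $d\ge1$ and $M\ge3$ there is a linear family with $V^\star\le U^\star\le C$ on which the Fisher rule has $V(\gamma^{\Phi,\epsilon})\ge M/16$ for all $\epsilon\in[0,1]$.

The next result limits what any replacement can achieve.

**Theorem 1.** Let $d\ge2$, and let $\Phi$ be any local rule. For every integer $N\ge C$ there is a linear family with $V^\star\le U^\star\le CN$ such that, for all $\epsilon\in[0,1]$,

$$V(\gamma^{\Phi,\epsilon})\ge cN^{r},\qquad U(\gamma^{\Phi,\epsilon})\ge cN^{r+1/2}.$$

The simplex rule attains these exponents.

**Theorem 2.** For every $d\ge1$ and every linear family, the following hold.

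I. $V(\gamma^\circ)\le C\,V^\star(1+V^\star)^{r-1}$.

II. $U(\gamma^\circ)\le C\,U^\star(1+U^\star)^{r-1/2}\log(2+U^\star)$.

III. If $d=1$, then $U(\gamma^\circ)\le CU^\star$, and also $U_{\gamma^\circ}(0,1)\le C\inf_\gamma U_\gamma(0,1)$.

The constants do not depend on the state space, the size of the energies, or the presence of phase transitions. Together, the two theorems identify the best power of the optimal variance that a local rule can guarantee when that variance is large:

| Number of parameters | 1 | 2 | 3 | 4 | general $d\ge2$ |
|---|---|---|---|---|---|
| TSS with independent mixture samples | 1 | 1 | 2 | 2 | $\lceil d/2\rceil$ |
| MBAR, or TSS with fixed $\nu$ | 1 | 3/2 | 5/2 | 5/2 | $\lceil d/2\rceil+1/2$ |

The entries in the last row with $d\ge2$ are sharp up to one logarithmic factor. All other entries are sharp up to constants.

### 1.4 *Example*

We prove Proposition 1 with a family in which many rare states inflate the Fisher metric. Take states $0,*,1,\dots,n$ with Boltzmann weights

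$$w(0)=1,\qquad w(*)=e^{M(\lambda_1-1)},\qquad w(i)=n^{-1}e^{-2^i\lambda_1}\quad(1\le i\le n).$$

If $d>1$, adjoin for each $j\ge2$ an independent two-state system with weights $1$ and $e^{-\lambda_j}$.

The partition function lies in $[1,C]$, and one state $x_0$ of the combined system has weight $1$ for all $\lambda$. A product of two weights is log-affine in $\lambda$, so it is largest at a corner of $\Lambda$. By (3), it follows that

$$\big(\mathbb E_\lambda h-h(x_0)\big)^2\le\frac{\operatorname{Var}_\lambda(h)}{\rho_\lambda(x_0)}\le C\sum_{\text{corners }\kappa}\operatorname{Var}_\kappa(h).$$

The uniform allocation on the corners therefore has $U\le C$.

Now consider the Fisher rule. The covariance matrix of $\xi$ is diagonal, and its entries with $j\ge2$ lie between $c$ and $C$. For $2^{-i}\le\lambda_1\le2^{1-i}$, states $0$ and $i$ have probabilities at least $1/3$ and $e^{-2}/(3n)$. On that interval the standard deviation of $\xi_1$ is thus at least $2^i/(3e\sqrt n)$, and summing over $i$ gives $|\Gamma^\Phi|\ge c\sqrt n$. For $\lambda_1\ge1/2$, the variance of $\xi_1$ is at most $M^2+\sum_{i\ge1}4^ie^{-2^{i-1}}$, a bound that does not depend on $n$.

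As $n\to\infty$, the Fisher allocation therefore concentrates on $\lambda_1<1/2$, where state $*$ has probability at most $e^{-M/2}<1/M$. The uniform allocation also gives state $*$ probability at most $1/M$. For large $n$, the same bound thus holds under $\gamma^{\Phi,\epsilon}$ for every $\epsilon$. The probability of state $*$ changes by at least $1/3-e^{-M}\ge1/4$ between $\lambda_1=0$ and $\lambda_1=1$. The Cauchy–Schwarz inequality in (2) now gives $V(\gamma^{\Phi,\epsilon})\ge M/16$. The argument is unchanged if Fisher terms are added on the faces. $\square$

## 2. Implementation and concluding remarks

The quantity (5) is an average over $j+1$ independent samples from one rung. It can be approximated using the one-sample averages that TSS already estimates. Take a fine partition of unity $\{\psi_m\}$ on the range of $\xi_G$, with nodes $y_m$, and set $\mu_m=\mathbb E_\lambda\psi_m(\xi_G)$. As the mesh tends to zero, the polynomial

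$$\sum_{m_0,\dots,m_j}\mu_{m_0}\cdots\mu_{m_j}\,\big|\det(y_{m_1}-y_{m_0},\dots,y_{m_j}-y_{m_0})\big|$$

converges to (5) uniformly in $\lambda$.

Theorem 1 applies to any class of Hamiltonians that contains the linear ones. Theorem 2 requires linearity, and so does not cover softcore paths. We have not treated correlated samples, optimized the constants, or determined whether the logarithm in part II is necessary. The lower bounds are worst-case statements about fine grids and make no claim about typical molecular systems. They do show that a constant-factor guarantee with three or more parameters (two or more for MBAR) requires leaving the class of local rules, for instance by using the overlaps between rungs.

---

# Supplementary Materials

## S1. Variance formulas

Let $\gamma$ have positive weights $\gamma_k$ on finitely many rungs. Put $\Pi=\operatorname{diag}(\gamma_k)$ and $O_{kl}=\int\rho_k\rho_l/\rho_\gamma$. Equations (3.14) and (3.16) in the supplement of ref. 1 give the asymptotic covariances of TSS and MBAR, on vectors $a$ whose entries sum to zero, as $O$ and $(\Pi-\Pi O\Pi)^+-\Pi^{-1}$.

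Let $a$ be the vector representing $F_\lambda-F_{\lambda'}$, and set $f=(\rho_\lambda-\rho_{\lambda'})/\rho_\gamma$. On $L^2(\rho_\gamma)$ define

$$Dh=\sum_k\gamma_k\,(\mathbb E_kh)\,\rho_k/\rho_\gamma .$$

This is the transition operator of the states in simulated tempering with independent draws from the rungs. It satisfies

$$0\le D\le I,\qquad \langle f,D^mf\rangle=a^\top O(\Pi O)^ma,\qquad \langle h,(I-D)h\rangle=\sum_k\gamma_k\operatorname{Var}_k(h).$$

The TSS variance is thus $\langle f,f\rangle=V_\gamma$. Since $\Pi O$ is a column-stochastic matrix with positive entries, we can expand the pseudoinverse in a Neumann series. The MBAR variance is then

$$\sum_{m\ge0}a^\top O(\Pi O)^ma=\langle f,(I-D)^{-1}f\rangle=\sup_h\frac{\langle f,h\rangle^2}{\langle h,(I-D)h\rangle}=U_\gamma .$$

With $\nu$ moves per update, equations (3.5) and (3.8) of the same supplement give the TSS variance $\langle f,(I+D^\nu)(I-D^\nu)^{-1}f\rangle$. This lies in $[U_\gamma/\nu,\,2U_\gamma]$, because $1-s\le1-s^\nu\le\nu(1-s)$ on $[0,1]$.

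For an arbitrary allocation, taking $h=f$ in (2) gives $V_\gamma\le U_\gamma$. The function $\rho_\lambda(x)$ is uniformly continuous and bounded away from zero. Weak convergence of allocations therefore implies uniform relative convergence of $\rho_\gamma(x)$ and of $\int\rho_\kappa(x)\rho_\kappa(x')\gamma(d\kappa)$. By (2) and (3), this gives the continuity asserted in Section 1.1.

For a finite state space it suffices in (2) to use functions that are constant on each interval, since averaging $h$ over the intervals preserves its means and does not increase its variances.

## S2. Proof of Theorem 1

### S2.1 Local rules at low temperature

Let $(\ell_i)$ be a finite list of affine functions on $\mathbb R^d$. The *winners* at $\lambda$ are the indices that maximize $\ell_i(\lambda)$. We call the list *simple* if the gradients of the winners are affinely independent at every point. A *vertex* is a point with $d+1$ winners. A simple list has finitely many vertices. For $M>0$, the list defines a linear family on its indices by

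$$\rho_\lambda(i)\propto e^{M\ell_i(\lambda)},\qquad \xi(i)=M\nabla\ell_i . \tag{S1}$$

**Lemma 1.** For each local rule $\Phi$ there is a number $a_\Phi\in(0,\infty)$ with the following property. Let the list be simple, with all its vertices in the interior of $\Lambda$. As $M\to\infty$, the term $G=\Lambda$ of $\Gamma^\Phi$ converges weakly to $a_\Phi\sum_{v}\delta_v$, where the sum is over the vertices. The remaining terms have total mass $O(M^{d-1})$.

**Proof.** A law supported on an affine hyperplane is fixed by an affine map of determinant $2$. By (L1), $\Phi_d$ vanishes on such laws, and in particular on laws with at most $d$ atoms.

For $u\in\mathbb R^d$, let $\sigma_u$ be the law on $\{0,e_1,\dots,e_d\}$ with weights proportional to $1,e^{u_1},\dots,e^{u_d}$. Set

$$a_\Phi=\int_{\mathbb R^d}\Phi_d(\sigma_u)\,du .$$

This is positive by (L3). The smallest weight of $\sigma_u$ is at most $e^{-\|u\|_\infty}$, so by (L2) the integrand decays exponentially and $a_\Phi$ is finite.

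By (L1) and (L2), the density of $\Gamma^\Phi$ on a $j$-dimensional face is $M^j$ times a Hölder function of the probability vector $\rho_\lambda$, and this function does not depend on $M$. This proves the last assertion.

Surround the vertices by small disjoint balls, such that on the closure of the ball around $v$ only winners of $v$ can win. Outside the open balls there are at most $d$ winners. By compactness, $\rho_\lambda$ is there exponentially close in $M$, uniformly in $\lambda\in\Lambda$, to a law with at most $d$ atoms. The density of the term $G=\Lambda$ is thus exponentially small outside the balls.

On the ball around a vertex $v$ with winners $i_0,\dots,i_d$, conditioning $\rho_\lambda$ on these indices likewise changes the density by an exponentially small amount. Let $A$ be the matrix with columns $M(\nabla\ell_{i_m}-\nabla\ell_{i_0})$, and put $u=A^\top(\lambda-v)$. The conditioned law of $\xi$ is that of $M\nabla\ell_{i_0}+AY$ with $Y\sim\sigma_u$. By (L1), it contributes the measure $|\det A|\,\Phi_d(\sigma_u)\,d\lambda=\Phi_d(\sigma_u)\,du$. The image of the ball increases to $\mathbb R^d$ as $M\to\infty$, so its mass tends to $a_\Phi$. The balls can be taken arbitrarily small, which gives the weak convergence. $\square$

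### S2.2 A phase diagram with many vertices

Start with the functions

$$\ell_i(\lambda)=\lambda_1i+\lambda_2i^2+\dots+\lambda_di^d-i^{d+1},\qquad i=1,\dots,N.$$

For $(\lambda,y)\in\mathbb R^{d+1}$ we have $y-\ell_i(\lambda)=P(i)$, where $P$ is a monic polynomial of degree $d+1$. Every such polynomial arises from exactly one pair $(\lambda,y)$. If $P$ has minimum value $0$ on $\{1,\dots,N\}$, its zeros in that set are the winners at $\lambda$. There are thus at most $d+1$ winners at any point, and the Vandermonde determinant shows that the list is simple.

For distinct even integers $i_1,\dots,i_r\in[2,N-1]$, the polynomial

$$P(s)=(s-1)^{d+1-2r}\prod_{l=1}^r(s-i_l)(s-i_l-1)$$

is nonnegative on $\{1,\dots,N\}$ and has $d+1$ distinct zeros there. The number of vertices is therefore at least

$$L=\binom{\lfloor (N-1)/2\rfloor}{r}\ge cN^r .$$

For each $i=2,\dots,N$, the polynomial $s^{d-2}(s-1)(s-i)^2$ gives a point $\lambda^{(i)}$ whose winners are exactly $1$ and $i$. These points are not vertices, since $d\ge2$. After an affine change of $\lambda$, we may assume that they and all the vertices lie in the interior of $\Lambda$.

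We next describe how to *insert* a new function at a vertex $v$ with winner set $W$. For small $\delta>0$, add

$$\ell_{\rm new}=\delta+\frac1{d+1}\sum_{i\in W}\ell_i .$$

The differences $\ell_{\rm new}-\ell_i$, for $i\in W$, sum to $(d+1)\delta$ and are proportional to a system of barycentric coordinates on $\mathbb R^d$. The set on which they are all nonnegative is a simplex around $v$, which shrinks to $v$ as $\delta\to0$. Outside this simplex the winners are unchanged. Inside it, for small $\delta$, they consist of the new index and a proper subset of $W$. The new gradient is the centroid of the gradients indexed by $W$, so the list remains simple. The vertex $v$ is replaced by $d+1$ vertices, each with the new index in place of one member of $W$. At $v$ itself the new index is the only winner.

Choose a vertex, and name its winners $w_{-d},\dots,w_0$. Around it choose an open ball $\Omega$ of volume at most $1/L$, whose closure lies in the interior of $\Lambda$ and contains no other vertex and no point $\lambda^{(i)}$. Let $n=\lfloor\sqrt N\rfloor$. For $k=1,\dots,n$, insert a new index $w_k$ at the vertex whose winners are $w_{k-d-1},\dots,w_{k-1}$. Each step creates the vertex required by the next. At each step, take $\delta$ so small that the simplex lies in $\Omega$ and contains no other existing vertex.

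The final list is simple and has the following properties.

- **(a)** It has at least $L$ vertices, and inserted indices win only inside $\Omega$.
- **(b)** Exactly $d+1$ vertices have $w_n$ as a winner, and at some point $\lambda^\dagger$ the index $w_n$ is the only winner.
- **(c)** Exactly $dn+1$ vertices have an inserted winner. At each of them, all the winners lie in $\{w_{k-d-1},\dots,w_k\}$ for some $k$.
- **(d)** For each $k=1,\dots,n$, both $w_{k-1}$ and $w_k$ win at some vertex.

For (d), take the vertex created at step $k$ that omits $w_{k-2}$. Because $d\ge2$, this is not the vertex used at the next step.

### S2.3 Comparing the allocations

Consider the family (S1) for this list, with $M$ large.

**The optimal allocation.** The edges $\{1,i\}$ for $2\le i\le N$ and $\{w_{k-1},w_k\}$ for $1\le k\le n$ form a tree on all the indices. For each edge $e$ we have a point at which both of its ends win, namely $\lambda^{(i)}$ or the vertex in (d). For large $M$, both ends have probability at least $1/(d+2)$ there. By (3), the variance of any $h$ at that point is at least $(\Delta_eh)^2/(d+2)^2$, where $\Delta_eh$ is the increment of $h$ along $e$.

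Let $\gamma$ give weight $\gamma_e=1/(2(N-1))$ to each point of the first kind, and $\gamma_e=1/(2n)$ to each point of the second kind. A path in the tree uses at most two edges of the first kind and $n$ of the second. The Cauchy–Schwarz inequality gives

$$(\max h-\min h)^2\le(4N+2n^2)\sum_e\gamma_e(\Delta_eh)^2\le6(d+2)^2N\int\operatorname{Var}_\kappa(h)\,\gamma(d\kappa).$$

Hence $U^\star\le CN$.

**The local allocation.** Define $h(w_k)=k$ for $k\ge1$, and $h=0$ on the original indices. Near a vertex, the indices that do not win at that vertex have exponentially small probability. On $\partial\Lambda$ the same is true of all inserted indices, by (a), so the boundary terms of mass $O(M^{d-1})$ contribute nothing in the limit to the integrals below. Lemma 1 and properties (a)–(c) give, as $M\to\infty$,

$$\liminf|\Gamma^\Phi|\ge La_\Phi,\qquad 
\limsup\int\rho_\kappa(w_n)\,\Gamma^\Phi(d\kappa)\le(d+1)a_\Phi,$$

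$$\limsup\int\operatorname{Var}_\kappa(h)\,\Gamma^\Phi(d\kappa)\le(dn+1)(d+1)^2a_\Phi .$$

Lebesgue-almost every point has a single winner. For the uniform allocation, dominated convergence thus gives $\limsup\int\rho_\kappa(w_n)\,d\kappa\le1/L$ and $\int\operatorname{Var}_\kappa(h)\,d\kappa\to0$. For one sufficiently large $M$, every allocation $\gamma=\gamma^{\Phi,\epsilon}$ therefore satisfies

$$\rho_\gamma(w_n)\le C/L,\qquad \int\operatorname{Var}_\kappa(h)\,\gamma(d\kappa)\le Cn/L .$$

For large $M$, the probability of $w_n$ changes by at least $1/2$ between a corner of $\Lambda$ and the point $\lambda^\dagger$, and the mean of $h$ changes by at least $n/2$. By (2), $V(\gamma)\ge cL$ and $U(\gamma)\ge cnL$. This proves Theorem 1. $\square$

## S3. Proof of Theorem 2

We attach a random phase diagram to an arbitrary linear family, and show that $\Gamma$ is a weighted mean density of its vertices. We use two published results.

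- *The Mecke formula* (ref. 17, Theorem 4.4). Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $dp$, and let $g\ge0$ be measurable. The expected sum of $g(p_0,\dots,p_j,\mathcal P)$ over ordered tuples of distinct points of $\mathcal P$ equals $\int\mathbb E\,g(p_0,\dots,p_j,\mathcal P\cup\{p_0,\dots,p_j\})\,dp_0\cdots dp_j$.
- *The upper bound theorem* (ref. 16, in dual form). A convex polytope in $\mathbb R^{d+1}$ with at most $m$ facets has at most $Cm^{\lfloor(d+1)/2\rfloor}=Cm^r$ vertices.

### S3.1 A random phase diagram

Let $\mathcal P$ be a Poisson process on $\mathcal S\times(0,\infty)$ with intensity $dx\,dt$. For $p=(x,t)$, define the affine function $\ell_p(\lambda)=-H_\lambda(x)-\log t$, and set

$$T_\lambda=\min_{(x,t)\in\mathcal P}\frac t{\rho_\lambda(x)}=\exp\Big(-F_\lambda-\max_{p\in\mathcal P}\ell_p(\lambda)\Big).$$

The points that attain the minimum are the winners at $\lambda$. The region $\{t\le u\rho_\lambda(x)\}$ has measure $u$, so $T_\lambda$ is exponentially distributed with mean $1$. Since $\rho_\lambda(x)$ is bounded above and away from zero, only finitely many points win anywhere in $\Lambda$. Thus

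$$Q(\mathcal P)=\{(\lambda,y):\lambda\in\Lambda,\ y\ge\ell_p(\lambda)\text{ for all }p\in\mathcal P\}$$

is a polyhedron, whose only unbounded edges are upward vertical rays. We identify each of its vertices with its coordinate $v\in\Lambda$.

Let $G$ be a $j$-dimensional face of $\Lambda$. For fixed $x_0,\dots,x_{j+1}$, the values of $(t_0,\dots,t_{j+1})$ for which the corresponding $j+2$ functions agree somewhere on $G$ form a null set. Almost surely, then, no point of $G$ has more than $j+1$ winners. A point in the relative interior of $G$ is a vertex exactly when it has $j+1$ winners and their vectors $\xi_G(x_i)$ are affinely independent. In particular, each vertex has exactly $d+1$ active constraints, and so lies on at most $d+1$ edges.

**Lemma 2.** With sums taken over the vertices of $Q(\mathcal P)$, and for measurable $\varphi\ge0$,

$$\mathbb E\sum_v1\ge\frac{|\Gamma|}{d+1},\qquad 
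\mathbb E\sum_vT_v\varphi(v)=\int\varphi\,d\Gamma,\qquad 
\mathbb E\sum_vT_v^2\varphi(v)\le(d+2)\int\varphi\,d\Gamma .$$

**Proof.** Fix a $j$-dimensional face $G$, and apply the Mecke formula to the $j+1$ winners of a vertex in its relative interior. For fixed $x_0,\dots,x_j$ with affinely independent $\xi_G(x_i)$, substitute $t_i=u\rho_\lambda(x_i)$, where $u>0$ and $\lambda\in G$. This map is injective, and $\lambda$ is the point at which the $j+1$ functions agree. The derivatives of $\log t_i$ in $u$ and $\lambda$ are $1/u$ and $\xi_G(x_i)+\nabla_GF_\lambda$. The Jacobian is therefore

$$u^j\,\big|\det\big(\xi_G(x_1)-\xi_G(x_0),\dots,\xi_G(x_j)-\xi_G(x_0)\big)\big|\prod_{i=0}^j\rho_\lambda(x_i).$$

The added points win at $\lambda$ with probability $\mathbb P(T_\lambda\ge u)=e^{-u}$. We integrate over the $x_i$ and $u$, and divide by the $(j+1)!$ orderings, to obtain

$$\mathbb E\sum_{v\in\operatorname{relint}G}T_v^m\varphi(v)=\frac{(j+m)!}{(j+1)!}\int_G\varphi(\lambda)\,\Phi_j^\circ\big(\xi_G(X_\lambda)\big)\operatorname{vol}_G(d\lambda).$$

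This includes the case $j=0$, with the empty determinant equal to $1$. Take $m=0,1,2$ and sum over $G$. $\square$

Write $\hat\rho(x)=\max_\lambda\rho_\lambda(x)$.

**Lemma 3.** For all $x,x'\in\mathcal S$,

$$\hat\rho(x)\le\int\rho_\kappa(x)\,\Gamma(d\kappa),\qquad 
\max_\lambda\rho_\lambda(x)\rho_\lambda(x')\le\frac{d+2}2\int\rho_\kappa(x)\rho_\kappa(x')\,\Gamma(d\kappa).$$

**Proof.** The affine function $(\lambda,y)\mapsto-\tfrac12\big(H_\lambda(x)+H_\lambda(x')\big)-y$ is bounded above on $Q(\mathcal P)$, and so attains its maximum at a vertex. At $y=\max_p\ell_p(\lambda)$, its exponential equals $T_\lambda\sqrt{\rho_\lambda(x)\rho_\lambda(x')}$. Using this once with $x'=x$ and once in general, we get

$$T_\lambda\rho_\lambda(x)\le\sum_vT_v\rho_v(x),\qquad T_\lambda^2\rho_\lambda(x)\rho_\lambda(x')\le\sum_vT_v^2\rho_v(x)\rho_v(x').$$

Take expectations, and use $\mathbb ET_\lambda=1$, $\mathbb ET_\lambda^2=2$, and Lemma 2. $\square$

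Lemma 3 shows that $|\Gamma|\rho_{\gamma^\circ}\ge\hat\rho$. Moreover, $\hat\rho$ dominates both $|\rho_\lambda-\rho_{\lambda'}|$ and every mixture $\rho_\gamma$. Together with (2), (3), and the second inequality of the lemma, this gives, for every allocation $\gamma$ and every pair $(\lambda,\lambda')$,

$$V_{\gamma^\circ}\le|\Gamma|\min(2,V_\gamma),\qquad U_{\gamma^\circ}\le C|\Gamma|\,U_\gamma . \tag{S2}$$

### S3.2 Counting the vertices

The next lemma is the main step. It applies the upper bound theorem to a small subset of $\mathcal P$, and shows that the other points are responsible for only a fraction of the vertices.

**Lemma 4.** Suppose that $q>0$ is a probability density with $\int\rho_\lambda^2/q\le A$ for all $\lambda\in\Lambda$. Then $|\Gamma|\le CA^r$.

**Proof.** Note that $A\ge1$, and that $|\Gamma|<\infty$ because $\xi$ is bounded. Put $n=(d+1)^2(d+2)A/2$. Call $(x,t)$ *early* if $t\le nq(x)$, and *late* otherwise. The number of early points is Poisson with mean $n$.

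A vertex whose winners are all early is also a vertex of the polyhedron defined by the early points alone. If there are $k$ early points, cutting that polyhedron at a great height gives a polytope with at most $k+2d+1$ facets. By the upper bound theorem, the expected number of these vertices is at most $Cn^r$.

It remains to count the vertices with a late winner. By the Mecke formula, their expected number is at most the integral, over late $p=(x,t)$, of the expected number of vertices of $Q(\mathcal P\cup\{p\})$ at which $p$ wins.

For almost every $p$, the graph of $\ell_p$ contains no vertex of $Q(\mathcal P)$. Each vertex at which $p$ wins is then the crossing point of this graph with a different edge of $Q(\mathcal P)$. Such an edge has an endpoint $v$ below the graph, which means that $t<T_v\rho_v(x)$. Each $v$ lies on at most $d+1$ edges. Integrating over $t>nq(x)$, we find that the expected number of vertices with a late winner is at most

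$$(d+1)\,\mathbb E\sum_v\int\big(T_v\rho_v(x)-nq(x)\big)_+\,dx .$$

We now use the inequality $(a-b)_+\le a^2/(4b)$ and Lemma 2 to bound this by

$$\frac{(d+1)A}{4n}\,\mathbb E\sum_vT_v^2\le\frac{(d+1)(d+2)A}{4n}\,|\Gamma|=\frac{|\Gamma|}{2(d+1)} .$$

By the first inequality of Lemma 2,

$$\frac{|\Gamma|}{d+1}\le Cn^r+\frac{|\Gamma|}{2(d+1)},$$

and the claim follows. $\square$

**Proof of part I.** For any allocation $\gamma$, Jensen's inequality gives

$$\int\frac{\rho_\lambda^2}{\rho_\gamma}=1+\int\frac{(\rho_\lambda-\rho_\gamma)^2}{\rho_\gamma}\le1+\int V_\gamma(\lambda,\kappa)\,\gamma(d\kappa)\le1+V(\gamma).$$

Apply Lemma 4 with $q=\rho_\gamma$ and take the infimum over $\gamma$, to obtain

$$|\Gamma|\le C(1+V^\star)^r . \tag{S3}$$

Part I follows from (S2), since $\min(2,V^\star)\le3V^\star/(1+V^\star)$. $\square$

### S3.3 The variance of MBAR

Call $\lambda$ and $\lambda'$ *neighbors* if $B(\lambda,\lambda')=\int\sqrt{\rho_\lambda\rho_{\lambda'}}\ge1/2$. Let $\operatorname{dist}(\lambda,\lambda')$ be the least number of steps between neighbors needed to go from $\lambda$ to $\lambda'$. It is finite by uniform continuity.

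Fix $x$ and $x'$, and let $g(\lambda)=\sqrt{\rho_\lambda(x)\rho_\lambda(x')}$. Suppose that $g$ attains its maximum $\hat g$ at $\hat\lambda$. We claim that

$$\operatorname{dist}(\lambda,\hat\lambda)\le1+\log_4\big(\hat g/g(\lambda)\big). \tag{S4}$$

Indeed, $g$ is log-concave, and hence nonincreasing along the segment from $\hat\lambda$ to $\lambda$. If $\kappa$ precedes $\kappa'$ on this segment, (1) gives

$$B(\kappa,\kappa')=\frac{\sqrt{g(\kappa)g(\kappa')}}{g\big((\kappa+\kappa')/2\big)}\ge\sqrt{\frac{g(\kappa')}{g(\kappa)}} .$$

Cutting the segment each time $g$ has fallen by a factor of $4$ proves (S4).

**Lemma 5.** $U_{\gamma^\circ}(\lambda,\lambda')\le C|\Gamma|\operatorname{dist}(\lambda,\lambda')$.

**Proof.** Let $\kappa_0,\dots,\kappa_n$ be a shortest path from $\lambda$ to $\lambda'$. Fix $x$ and $x'$, and an integer $m\ge0$. By (S4), the points of the path with $4^{-m-1}<g(\kappa_k)/\hat g\le4^{-m}$ are within distance $m+1$ of $\hat\lambda$. Since the path is shortest, there are at most $2m+3$ of them. Hence

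$$\sum_kg(\kappa_k)^2\le\hat g^2\sum_{m\ge0}(2m+3)16^{-m}\le4\hat g^2 .$$

Let $a_k$ and $s_k$ be the mean and standard deviation of $h$ under $\rho_{\kappa_k}$. By Lemma 3 and (3),

$$\sum_ks_k^2\le2(d+2)\int\operatorname{Var}_\kappa(h)\,\Gamma(d\kappa).$$

For consecutive points of the path, the Cauchy–Schwarz inequality gives

$$\tfrac12|a_k-a_{k-1}|\le\Big|\int\big[(h-a_{k-1})-(h-a_k)\big]\sqrt{\rho_{\kappa_{k-1}}\rho_{\kappa_k}}\,dx\Big|\le s_{k-1}+s_k .$$

Thus $(a_n-a_0)^2\le16n\sum_ks_k^2$, and the lemma follows from (2). $\square$

**Lemma 6.** For every allocation $\gamma$,

$$\operatorname{dist}(\lambda,\lambda')\le b\Big(2+\sqrt{U_\gamma(\lambda,\lambda')}\Big),$$

where $b=C\log|\Gamma|$ in general, and $b=C$ if $d=1$.

**Proof.** Let $h(x)$ be the least distance from $\lambda$ to a maximizer of $\kappa\mapsto\rho_\kappa(x)$. This function is bounded, and it is lower semicontinuous because closed balls for $\operatorname{dist}$ are compact. Applying (S4) with $x'=x$, we have for every $\kappa$

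$$|h(x)-\operatorname{dist}(\lambda,\kappa)|\le1+\log_4\big(\hat\rho(x)/\rho_\kappa(x)\big). \tag{S5}$$

Lemma 3 gives $\int\hat\rho\le|\Gamma|$. By Markov's inequality, the event $\{\hat\rho>s\rho_\kappa\}$ therefore has probability at most $|\Gamma|/s$ under $\rho_\kappa$.

If $d=1$, this bound improves to $2/s$. For $\kappa'>\kappa$, the event $\{\rho_{\kappa'}>s\rho_\kappa\}$ has probability at most $1/s$ and is of the form $\{\xi>\text{const}\}$. These events are nested, so their union also has probability at most $1/s$. The case $\kappa'<\kappa$ is symmetric.

The corners of $\Lambda$ ensure that $|\Gamma|\ge2$. Integrating the tail bounds thus shows that the right side of (S5) has $L^2(\rho_\kappa)$ norm at most $b$. It follows that $\operatorname{Var}_\kappa(h)\le b^2$ for every $\kappa$, and that

$$\mathbb E_{\lambda'}h-\mathbb E_\lambda h\ge\operatorname{dist}(\lambda,\lambda')-2b .$$

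By (2), the left side is at most $b\sqrt{U_\gamma(\lambda,\lambda')}$. $\square$

**Proof of part II.** By (S3), $|\Gamma|\le C(1+U^\star)^r$. If $U^\star\le1$, the claim follows from (S2). If $U^\star>1$, Lemmas 5 and 6 give

$$U(\gamma^\circ)\le C|\Gamma|\,\big(\log|\Gamma|\big)\sqrt{U^\star}\le C(U^\star)^{r+1/2}\log(2+U^\star).\qquad\square$$

**Proof of part III.** Let $d=1$, and take a shortest path $\kappa_0,\dots,\kappa_n$ from $0$ to $1$. Every $\lambda\in[0,1]$ lies between two consecutive points $\kappa$ and $\kappa'$ of the path. On that interval, the excess of $F$ over its chord is concave and nonnegative. At the midpoint it equals $-\log B(\kappa,\kappa')\le\log2$, so it is at most $\log4$ throughout. By (1), $\rho_\lambda\le4\max(\rho_\kappa,\rho_{\kappa'})$.

Lemma 4 therefore applies with $q$ equal to the average of the $n+1$ densities on the path, and with $A=4(n+1)$. It gives $|\Gamma|\le C\operatorname{dist}(0,1)$.

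Fix an allocation $\gamma$ and a pair $(\lambda,\lambda')$, and let $w=\max\{U_\gamma(0,1),U_\gamma(\lambda,\lambda')\}$. By (S2) and Lemmas 5 and 6,

$$U_{\gamma^\circ}(\lambda,\lambda')\le C\operatorname{dist}(0,1)\,\min\{w,\operatorname{dist}(\lambda,\lambda')\}\le C(1+\sqrt w)\min\{w,\,1+\sqrt w\}\le Cw .$$

Taking the supremum over pairs and then the infimum over $\gamma$ gives the first claim. Taking $(\lambda,\lambda')=(0,1)$ gives the second. $\square$
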